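\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{A Short Proof of Asymptotic Normality and Rate Optimality for an Estimator of the Sample-Selection Intercept}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Goh (2018) estimates the intercept of a sample-selection model by locally linear regression on the ranks of an estimated selection index. His main theorem asserts asymptotic normality at a one-dimensional nonparametric rate. This paper gives an elementary proof based on two counts: estimating the index reorders few pairs of observations, and a linear index can produce only polynomially many orderings. No empirical-process theory and no derivative of the kernel is used. The original statement needs repair. No kernel meets its hypotheses, and it is false if only the sign and support of the kernel are corrected. I prove a repaired statement for every smoothness order $p\ge2$ and give counterexamples showing that the added conditions cannot be deleted. A short proof that the rate $n^{-p/(2p+1)}$ is minimax is included.
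\end{abstract}

\noindent JEL \emph{Classification:} C14, C31, C34

\section{Introduction}

The setting is the sample-selection model
\begin{equation}\label{model}
Y^*=\theta_0+X^\top\beta_0+U,\qquad D=1\{Z^\top\gamma_0\ge V\},\qquad Y=DY^*,
\end{equation}
in which $D$, $Y$, $X\in\mathbb R^k$ and $Z\in\mathbb R^l$ are observed. The target is $\theta_0$, which is needed to compute treatment effects and wage gaps. Without a parametric law for $(U,V)$, it is identified from individuals whose selection probability is close to one (Chamberlain, 1986).

Heckman (1990) and Andrews and Schafgans (1998) average the residuals of such individuals. Goh (2018) instead regresses residuals locally on the ranks of the estimated index. His Theorem~1 states that
\begin{equation}\label{goh}
\sqrt{nh}\Big(\hat\theta_n-\theta_0-\frac{h^p}{p!}\,m^{(p)}(1)\int u^pK\Big)\stackrel{d}{\to}\mathcal N\Big(0,\ \sigma^2\int K^2\Big),
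\end{equation}
in notation defined below. The difficulty is that the ranks depend, discontinuously and in an unspecified way, on the outcomes being averaged. Goh's argument combines a theorem of van der Vaart and Wellner (2007) on empirical processes with a second-order expansion of the kernel. It is incomplete, because remainders shown only to be $o_p(1)$ are later multiplied by $\sqrt{nh}$.

The closest later work is Pan (2023, Theorem~3), which treats a variant of the estimator for $p=2$, with the correct boundary constants. Pan assumes errors independent of the regressors, six moments of $Z$, six derivatives of the kernel and tail conditions on a conditional density of the index. His analysis draws on the oscillation theory of empirical processes (Stute, 1982) and on Schafgans and Zinde-Walsh (2002). Arulampalam, Corradi and Gutknecht (2023) study related estimators in nonlinear models.

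The proof given here has three steps. First, the total displacement of the relevant ranks is bounded by counting close pairs of observations. Second, the dependence between ranks and outcomes is removed by maximizing over the polynomially many orderings that a linear index can induce. Third, the Lindeberg--Feller theorem is applied to the remaining sum of independent terms. Beyond that theorem, only textbook inequalities are assumed. Two of the tools are classical and are reproved in a few lines each. One is the count of orderings, due to Cover (1967) and used in single-index regression by Dai et al.\ (2021). The other is a form of Nemirovski's inequality (see D\"umbgen et al., 2010).

The result proved is a corrected version of (\ref{goh}), and some correction is unavoidable. Goh's Assumption~2 asks for a kernel that is positive on $[0,1]$, vanishes elsewhere and has first moment zero. No such kernel exists, so the printed theorem is vacuous. If signed kernels on $[-1,0]$ are admitted instead, the theorem is false without further conditions.

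Section~2 states the corrected theorem and recovers the constants in (\ref{goh}). Section~3 treats rate optimality, Section~4 gives the counterexamples and Section~5 concludes. The proofs are in the appendix.

\section{The Estimator}

Let $F_0$ be the distribution function of $Z^\top\gamma_0$, and put
\[
Q=F_0(Z^\top\gamma_0),\qquad W=D(\theta_0+U),\qquad m(q)=E[W\mid Q=q].
\]
Given preliminary estimators $\hat\beta_n,\hat\gamma_n$ and a bandwidth $h=h_n$, let $N=nh$, $\hat W_i=D_i(Y_i-X_i^\top\hat\beta_n)$ and
\[
\hat Q_i=\frac1n\sum_{j=1}^n1\{Z_j^\top\hat\gamma_n\le Z_i^\top\hat\gamma_n\},\qquad \hat u_i=\frac{\hat Q_i-1}{h},\qquad u_i=\frac{Q_i-1}{h}.
\]
With $s(u)=(1,u)^\top$ and $e_1=(1,0)^\top$, Goh's estimator is
\[
\hat\theta_n=e_1^\top\Big(\sum_i s(\hat u_i)s(\hat u_i)^\top K(\hat u_i)\Big)^{-1}\sum_i s(\hat u_i)K(\hat u_i)\hat W_i .
\]
(The regressor has been divided by $h$, which does not change the fitted intercept.) The kernel is evaluated only at nonpositive points, and integrals without limits are over $[-1,0]$.

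\begin{assumption}\label{a1}
The observations are independent draws from (\ref{model}), with $E[U^2]<\infty$ and $E[U\mid Z]=0$, and $F_0$ has a density $f_0$. Both $\hat\beta_n-\beta_0$ and $\hat\gamma_n-\gamma_0$ are $O_p(n^{-1/2})$. Also $h\to0$ and $nh^3\to\infty$.
\end{assumption}

\begin{assumption}\label{a2}
$K$ is Lipschitz on $(-\infty,0]$ and zero on $(-\infty,-1]$, and $M=\int ss^\top K$ is nonsingular. For an integer $p\ge2$, the function
\[
K^*(u)=e_1^\top M^{-1}s(u)K(u)
\]
satisfies $\int u^jK^*=0$ for $2\le j\le p-1$.
\end{assumption}

\begin{assumption}\label{a3}
There are constants $q_0\in(0,1)$, $a\in(1/2,1]$ and $B$ for which the following hold.
\begin{enumerate}
\item $m$ has $p$ derivatives on $(q_0,1)$. As $q\uparrow1$, $P[D=1\mid Q=q]\to1$, while $m^{(p)}(q)$ and $E[U^2\mid Q=q]$ have finite limits $m^{(p)}(1)$ and $\sigma^2$.
\item $E[U^21\{|U|>t\}\mid Z]\le\omega(t)$ on $\{Q>q_0\}$, where $\omega$ is nonrandom and $\omega(t)\to0$ as $t\to\infty$.
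\item $|E[W\mid Z]-\theta_0|\le B(1-Q)^a$ on $\{Q>q_0\}$.
\item At least one of the following holds:
\begin{enumerate}
\item $f_0$ is bounded, $E\|X\|^2<\infty$, and $E\|Z\|^r<\infty$ for some $r>2/(2a-1)$;
\item $\max_i|\hat Q_i-Q_i|=O_p(n^{-1/2})$ and $\sum_i|K(\hat u_i)|\,\|X_i\|=O_p(N)$.
\end{enumerate}
\end{enumerate}
\end{assumption}

Assumption~\ref{a1} is a subset of Goh's conditions. It allows $\hat\beta_n$ and $\hat\gamma_n$ to depend on the whole sample in any way, and it allows ties in the estimated index.

In Assumption~\ref{a2}, $K^*$ is the usual equivalent kernel at a boundary (Fan and Gijbels, 1996). It always satisfies $\int K^*=1$ and $\int uK^*=0$, so there is no moment restriction when $p=2$. In particular, the Epanechnikov kernel of Goh's simulations is covered.

Assumption~\ref{a3} collects the additions. Part~1 says that the quantities in (\ref{goh}) exist and that $\theta_0$ is identified at infinity. Parts~2 and~3 limit the dependence of the errors on $Z$. Part~4(b) consists of two bounds on which Goh's proof relies, and part~4(a) is a primitive alternative to them.

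Suppose, for example, that $(U,V)$ is independent of $Z$ and that part~1 holds. Part~2 is then immediate. Moreover $E[W\mid Z]=m(Q)$, $m'$ is bounded near one, and
\[
m(q)-\theta_0=-E[(1-D)(\theta_0+U)\mid Q=q]\to0
\]
by the Cauchy--Schwarz inequality. So part~3 holds with $a=1$, and any $r>2$ suffices in part~4(a).

\begin{theorem}\label{main}
Under Assumptions~\ref{a1}--\ref{a3}, $\hat\theta_n$ is well defined with probability tending to one, and
\[
\sqrt{nh}\,(\hat\theta_n-\theta_0-b_n)\stackrel{d}{\to}\mathcal N\Big(0,\ \sigma^2\int K^{*2}\Big),
\]
where
\[
b_n=\int K^*(u)\{m(1+hu)-\theta_0\}\,du=\frac{h^p}{p!}\,m^{(p)}(1)\int u^pK^*+o(h^p).
\]
In particular, if $nh^{2p+1}=O(1)$, then (\ref{goh}) holds with $K^*$ in place of $K$.
\end{theorem}

The last condition covers the mean-square optimal bandwidth and undersmoothing. The constants in (\ref{goh}) are recovered as follows.

\begin{corollary}\label{cor}
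Let $L$ be Lipschitz on $(-\infty,0]$ and zero on $(-\infty,-1]$, with $\int L=1$ and $\int u^jL=0$ for $1\le j\le p-1$. Assumption~\ref{a2} holds with $K^*=L$ in each of these cases:
\begin{enumerate}
\item $p=2$, $\int u^2L\ne0$ and $K=L$;
\item $p\ge2$ and $K(u)=L(u)/(1-\epsilon u)$, for any sufficiently small fixed $\epsilon>0$.
\end{enumerate}
Under Assumptions~\ref{a1} and~\ref{a3} with $nh^{2p+1}=O(1)$, (\ref{goh}) then holds with the constants $\int u^pL$ and $\int L^2$.
\end{corollary}

Case~1 is (\ref{goh}) exactly as printed. For $p\ge3$, taking $\epsilon=0$ makes $M$ singular, and Example~\ref{exK} shows that (\ref{goh}) can then fail.

\section{Rate Optimality}

Let $\rho=p/(2p+1)$. For a family $\Psi$ of specifications of (\ref{model}) and estimators $\theta_n$, write
\[
\pi_n(t)=\sup_{\psi\in\Psi}P_\psi\big[n^\rho|\theta_n-\theta_0(\psi)|>t\big].
\]
Like Goh, I use the definition of Stone (1980). The rate $n^{-\rho}$ is optimal if every estimator sequence satisfies
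\begin{equation}\label{lower}
\liminf_n\pi_n(t)>0\ \text{ for all }t>0,\qquad \lim_{t\to0}\liminf_n\pi_n(t)=1,
\end{equation}
and some sequence satisfies
\begin{equation}\label{upper}
\lim_{t\to\infty}\limsup_n\pi_n(t)=0 .
\end{equation}

Uniformity requires common bounds, since otherwise $U$ could be rescaled at will. Fix $q_0$, $a$, $B$ and $r>2/(2a-1)$. Let $\bar\Psi$ consist of the specifications with $E[U\mid Z]=0$ that satisfy Assumption~\ref{a3}.3 and for which $B$ bounds each of
\[
|\theta_0|,\quad \sup f_0,\quad E\|X\|^2,\quad E\|Z\|^r,\quad E[U^2\mid Z],\quad \max_{1\le j\le p}\ \sup_{q_0<q<1}|m^{(j)}(q)|.
\]

\begin{theorem}\label{lb}
For large $B$, $\bar\Psi$ contains a family $\Psi_0$ with fixed slopes, Gaussian regressors and smoothly distributed errors independent of the regressors, such that (\ref{lower}) holds for every estimator sequence whenever $\Psi\supset\Psi_0$.
\end{theorem}

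\begin{theorem}\label{ub}
Let Assumption~\ref{a2} hold and let $h$ be a positive multiple of $n^{-1/(2p+1)}$. Then $\hat\theta_n$ satisfies (\ref{upper}) on every $\Psi\subset\bar\Psi$ over which $\hat\beta_n$ and $\hat\gamma_n$ are uniformly $\sqrt n$-consistent.
\end{theorem}

Thus $n^{-p/(2p+1)}$ is the optimal rate on every such family that contains $\Psi_0$. This is the conclusion that Goh draws from his Theorems~2 and~3, with the parameter space made explicit.

\section{Counterexamples}

This section is not used in the proofs. Every example meets Goh's assumptions, except that the kernel is signed and supported on $[-1,0]$. His assumptions restrict the preliminary estimators only through their rate, so deterministic sequences are admissible.

In the baseline design, $Z=(T,S)^\top$, $\gamma_0=(1,0)^\top$ and $\theta_0=0$. The variables $T,V,X,U,S$ are independent, with $T,V$ uniform on $(0,1)$, $X,U$ standard normal and $S$ a fair random sign. Thus $Q=T$, $m=0$ and $\sigma^2=1$. Take $\hat\beta_n=\beta_0$, $\hat\gamma_n=\gamma_0$ and $h=n^{-1/(2p+1)}$. The kernel is
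\[
K(u)=u^4(1+u)^3G(u)\,1\{-1\le u\le0\},
\]
where $G$ is the polynomial of degree less than $p$ that makes $K$ of order $p$. This kernel is twice continuously differentiable on $\mathbb R$. Each example lists its departures from the baseline.

\begin{example}[singular $M$]\label{exK}
Let $p\ge3$ and round $h$ so that $N$ is an integer. Note that $G(-1)\ne0$. Otherwise $G=(1+u)G_1$, and $0=\int uG_1K=\int u^5(1+u)^4G_1^2<0$.

The $\hat u_i$ run through $0,-1/N,-2/N,\ldots$, so the Euler--Maclaurin formula gives
\[
t_j:=N^{-1}\sum_i\hat u_i^jK(\hat u_i)=\frac{(-1)^jG(-1)}{120N^4}+O(N^{-6}),\qquad j=1,2,
\]
while $t_0\to1$. Hence $t_1/t_2\to-1$ in the identity
\[
\hat\theta_n=(t_0-t_1^2/t_2)^{-1}N^{-1}\sum_i(1-\hat u_it_1/t_2)K(\hat u_i)W_i .
\]
By Lemma~\ref{replace} below and the Lindeberg--Feller theorem, the limiting variance is $\int(1+u)^2K^2$, which is smaller than $\int K^2$.
\end{example}

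From now on $p=2$. Then $G(u)=1260(3+5u)$, $\int u^2K=-3/11$, $K^*=K$, $\int u^3K=7/22$ and $\kappa:=\int|u|^{-1/2}K>0$.

\begin{example}[part 1 and the bandwidth]
Let $\theta_0=1$ and $P[V>1-t]=t^\alpha$ for $t\in[0,1]$, so that $m(q)=1-(1-q)^\alpha$. For $\alpha=3/2$, $m''(1)$ is infinite. For $\alpha=3$, $m''(1)=0$ but $b_n=7h^3/22$. With $h=n^{-1/8}$, Theorem~\ref{main} shows that the left side of (\ref{goh}) diverges.
\end{example}

\begin{example}[part 2]
Given $T$, multiply $U$ by $(1-T)^{-5/2}$ with probability $(1-T)^5$. Then $\sigma^2=2$. The probability that some observation with $T_i>1-2h$ is altered is $O(nh^6)\to0$. The limiting variance therefore remains $\int K^2$, half the value in (\ref{goh}).
\end{example}

\begin{example}[part 3]
Let $P[V>1-t]=t^{1/2}$, add $S\operatorname{sign}(3/4-V)$ to $U$, and take $\hat\gamma_n=(1,n^{-1/2})^\top$. Then $E[U\mid Z]=0$ and $m=0$, but $E[W\mid Z]=S(1-T)^{1/2}$ for $T>3/4$. This is the excluded exponent $a=1/2$. In the proof of Theorem~\ref{main}, only the bound on $\sum_i\Delta_i(E[W_i\mid Z_i]-\theta_0)$ in Lemma~\ref{replace} is lost.

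The distribution function of $T+S/\sqrt n$ is the identity on $[n^{-1/2},1-n^{-1/2}]$. By Doob's inequality, its empirical version has uniform error $O_p(\sqrt{h/n})$ above $1-3h$. Thus $h\sqrt n(\hat u_i-u_i)=S_i+o_p(1)$ uniformly over $1-2h\le T_i\le1-2n^{-1/2}$. The same quantity is uniformly $O_p(1)$ for the $o_p(N)$ larger values of $T_i$. For $\phi=sK$ this gives
\[
N^{-1/2}\sum_i\Delta_iE[W_i\mid Z_i]=N^{-1}\sum_i\phi'(u_i)|u_i|^{1/2}+o_p(1)\stackrel{p}{\to}\frac12\int|u|^{-1/2}\phi .
\]
The limit in (\ref{goh}) is therefore centred at $\kappa/2$.
\end{example}

\begin{example}[part 4, the regressor $X$]
Let $X=(1-T)^{-1/2}$, which has all moments of order below two, and let $\hat\beta_n=\beta_0+n^{-1/2}$. This changes $\sqrt N\hat\theta_n$ by
\[
-\{e_1^\top+o_p(1)\}\,N^{-1}\sum_is(\hat u_i)K(\hat u_i)D_i|u_i|^{-1/2}.
\]
Since $\max_i|\hat u_i-u_i|=o_p(1)$, the law of large numbers shows that the change tends to $-\kappa$.
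\end{example}

\begin{example}[part 4, the regressor $Z$]
Let $\theta_0=1$, $S=e^{1/\zeta}$ with $\zeta$ uniform on $(0,1)$, and $\hat\gamma_n=(1,n^{-1/2})^\top$. With probability tending to one, the $\zeta_i$ are at least $n^{-3}$ apart and more than $N$ of them lie below $2h$. Each corresponding $S_i$ then differs from every other $S_j$ by at least $n^{-3}e^{1/(3h)}>\sqrt n$. The weights thus coincide with those obtained by ranking on $S$ alone, and $S$ is independent of $W$. So $\hat\theta_n\stackrel{p}{\to}E[W]=1/2$, and the estimator is inconsistent.
\end{example}

\section{Conclusion}

With its hypotheses repaired, Goh's limit theorem follows from a count of close pairs, a count of orderings and the central limit theorem. The same bounds give uniform attainment of the optimal rate. The rate does rest on the smoothness of $m$ at one, which Example~2 shows to be a real restriction on the relative tails of $V$ and the selection index.

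\appendix
\section{Appendix}

\subsection{Two elementary facts}

\noindent\textbf{Fact 1.} \emph{Any $\nu$ affine functions on $\mathbb R^l$ take at most $(2\nu+1)^l$ sign vectors in $\{-,0,+\}^\nu$.}

\begin{proof}
The claim is trivial if $\nu=0$ or $l=0$. Proceed by induction on $\nu$. The sets on which the first $\nu-1$ signs are constant are convex. Such a set is split only if the last function is nonconstant and the set meets its zero hyperplane. At most $(2\nu-1)^{l-1}$ sets do so, and each gains at most two pieces. Finally, $(2\nu-1)^l+2(2\nu-1)^{l-1}\le(2\nu+1)^l$.
\end{proof}

\noindent\textbf{Fact 2.} \emph{Let $\xi_1,\ldots,\xi_n$ be independent and centred, with finite variances. Let $\mathcal A\subset\prod_i[-w_i,w_i]$ be finite and nonempty. Then}
\[
E\max_{v\in\mathcal A}\Big|\sum_iv_i\xi_i\Big|\le2\Big(\log(2|\mathcal A|)\sum_iw_i^2E\xi_i^2\Big)^{1/2}.
\]

\begin{proof}
By Jensen's inequality, replacing $\xi_i$ by $\xi_i-\xi_i'$, with $\xi'$ an independent copy, can only increase the left side. Call the new maximum $\Lambda$, and condition on the values $|\xi_i-\xi_i'|$. The signs are then independent and fair. With $\Sigma=\sum_iw_i^2(\xi_i-\xi_i')^2$, the bound $\cosh x\le e^{x^2/2}$ gives
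\[
e^{tE\Lambda}\le Ee^{t\Lambda}\le2|\mathcal A|e^{t^2\Sigma/2},\qquad t>0.
\]
Optimizing over $t$ yields $E\Lambda\le(2\Sigma\log(2|\mathcal A|))^{1/2}$. Remove the conditioning by Jensen's inequality.
\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{pf}

The $Q_i$ are independent and uniform on $(0,1)$. Throughout, $n$ is large and $C$ denotes a constant that does not depend on $n$. Put $c=1/2-1/r$ under Assumption~\ref{a3}.4(a) and $c=1/2$ under \ref{a3}.4(b). In both cases $c>0$ and $a+c>1$. Only the observations in
\[
I=\{i:\max(Q_i,\hat Q_i)>1-h\}
\]
can have $K(u_i)\ne0$ or $K(\hat u_i)\ne0$.

\begin{lemma}\label{ranks}
(i) For each $\epsilon>0$ there are functions $d_i\ge0$ of $(Z_1,\ldots,Z_n)$, with $d_i=0$ when $Q_i\le q_0$, such that
\[
\sum_iEd_i=O(\sqrt N\,h^c),\qquad P\big[|\hat Q_i-Q_i|\le d_i\text{ for all }i\in I\big]\ge1-\epsilon .
\]
(ii) $\sum_i|K(\hat u_i)|\,\|X_i\|=o_p(\sqrt{nN})$.
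\end{lemma}

\begin{proof}
Under \ref{a3}.4(b), part (ii) is immediate, and (i) holds with $d_i=An^{-1/2}1\{Q_i>1-2h\}$ for a large constant $A$.

Under \ref{a3}.4(a), let $\delta_i=A\|Z_i\|/\sqrt n$. Since $f_0$ is bounded, $A$ can be chosen so that
\begin{equation}\label{event}
|F_0(Z_i^\top\hat\gamma_n)-Q_i|\le\delta_i\quad\text{for all }i
\end{equation}
with probability at least $1-\epsilon/2$. By Markov's inequality, $P[\delta_i>h]\le C/(nh^2)=o(h)$. The event $H_i=\{Q_i+3\delta_i>1-3h\}$ therefore has probability $O(h)$. Also $\max_i\delta_i=o_p(1)$, because $\sum_iE\delta_i^r\to0$.

The number of $j$ with $Q_j-\delta_j>1-3h$ is binomial with mean at least $(2-o(1))N$, so it exceeds $N$ with probability tending to one. On (\ref{event}), all these $j$ are ranked strictly above any $i$ with $Q_i+\delta_i\le1-3h$, and such an $i$ is then outside $I$. Hence, with probability at least $1-\epsilon$, (\ref{event}) holds and
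\[
I\subset J:=\{i:Q_i+\delta_i>1-3h,\ Q_i>q_0\}.
\]
Part (ii) follows, since the Cauchy--Schwarz inequality gives
\begin{equation}\label{X}
E\sum_{i\in J}\|X_i\|\le n\big(P[H_1]\,E[\|X_1\|^21_{H_1}]\big)^{1/2}=o(n\sqrt h)=o(\sqrt{nN}).
\end{equation}

For (i), call $i\ne j$ \emph{close} if $|Q_i-Q_j|\le\delta_i+\delta_j$. On (\ref{event}), every other pair is strictly ordered in the same way by the true and the estimated index. So, with $\tilde Q_i=n^{-1}\#\{j:Q_j\le Q_i\}$, one may take
\[
d_i=1\{i\in J\}\big(|\tilde Q_i-Q_i|+n^{-1}\#\{j:j\text{ is close to }i\}\big).
\]
The binomial variance formula gives $E[(\tilde Q_i-Q_i)^2\mid Z_i]\le1/n$. The first term thus contributes $O(\sqrt n\,h)$ to $\sum_iEd_i$.

Suppose $i\in J$ and $j$ is close to $i$. Let $i^*$ be the member of the pair with the larger $\delta$. Then $H_{i^*}$ occurs, and the $Q$ of the other member lies within $2\delta_{i^*}$ of $Q_{i^*}$. Summing over the two choices of $i^*$, and using independence, uniformity and H\"older's inequality,
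\[
P[i\in J,\ j\text{ is close to }i]\le8E[\delta_11_{H_1}]\le Cn^{-1/2}h^{1-1/r}.
\]
Therefore $\sum_iEd_i=O(\sqrt n\,h^{1-1/r})=O(\sqrt N\,h^c)$.
\end{proof}

Since $W-\theta_0=DU-(1-D)\theta_0$, Assumption~\ref{a3}.2 gives
\begin{equation}\label{var}
E[(W-\theta_0)^2\mid Z]\le C\quad\text{on }\{Q>q_0\}.
\end{equation}

\begin{lemma}\label{replace}
Let $\phi$ be Lipschitz on $(-\infty,0]$ and zero on $(-\infty,-1]$, and let $\Delta_i=\phi(\hat u_i)-\phi(u_i)$. Then
\[
\sum_i|\Delta_i|=o_p(\sqrt N/h),\qquad\sum_i\Delta_i(W_i-\theta_0)=o_p(\sqrt N).
\]
\end{lemma}

\begin{proof}
As $\epsilon$ is arbitrary, it suffices to work on the event of Lemma~\ref{ranks}(i). There $\Delta_i=0$ for $i\notin I$, and
\[
|\Delta_i|\le w_i:=C\min(1,d_i/h)\quad\text{for all }i.
\]
The first claim follows from $\sum_iEw_i=O(\sqrt N\,h^{c-1})$.

Write $W_i-\theta_0=\mu_i+\xi_i$, where $\mu_i=E[W_i\mid Z_i]-\theta_0$. If $\Delta_i\ne0$, then $Q_i>q_0$ and $1-Q_i\le h+d_i$, so $|\mu_i|\le Bh^a(1+d_i/h)$. Since $(1+x)\min(1,x)\le2x$ for $x\ge0$,
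\[
\sum_i|\Delta_i\mu_i|\le Ch^{a-1}\sum_id_i=O_p(\sqrt N\,h^{a+c-1})=o_p(\sqrt N).
\]

Now condition on $Z_1,\ldots,Z_n$. The $w_i$ are then fixed, and the $\xi_i$ are independent and centred. The vector $(\Delta_i)$ depends on $\hat\gamma_n$ only through the signs of the numbers $(Z_i-Z_j)^\top\hat\gamma_n$. By Fact~1, it has at most $(2n^2+1)^l$ possible values as $\hat\gamma_n$ ranges over $\mathbb R^l$. Let $\mathcal A$ consist of the zero vector and of those values that lie in $\prod_i[-w_i,w_i]$. This set depends only on the $Z_i$, and on the event considered it contains the realized vector. Fact~2, (\ref{var}) and Jensen's inequality give
\[
E\max_{v\in\mathcal A}\Big|\sum_iv_i\xi_i\Big|\le C\Big(\log n\sum_iEw_i^2\Big)^{1/2}\le C\sqrt N\Big(\frac{\log n}{\sqrt{nh^{3-2c}}}\Big)^{1/2}.
\]
This is $o(\sqrt N)$, because $h\ge n^{-1/3}$ implies $nh^{3-2c}\ge n^{2c/3}$.
\end{proof}

\noindent\emph{Linearization.} Least squares reproduces constants, so $\hat\theta_n-\theta_0=e_1^\top\hat M^{-1}\hat R$, where
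\[
\hat M=\frac1N\sum_i(ss^\top K)(\hat u_i),\qquad\hat R=\frac1N\sum_i(sK)(\hat u_i)(\hat W_i-\theta_0).
\]
Let $M_n$ and $R_n$ be the same sums with $(u_i,W_i)$ in place of $(\hat u_i,\hat W_i)$. These are sums of independent terms, with variances $O(1/N)$ by (\ref{var}), and with means
\[
EM_n=M,\qquad ER_n=\int s(u)K(u)\{m(1+hu)-\theta_0\}\,du=O(h).
\]
The last bound holds because $m(q)\to\theta_0$ by Assumption~\ref{a3}.3 and $m'$ is bounded near one. As $N^{-1/2}=o(h)$, it follows that $R_n=O_p(h)$.

Apply Lemma~\ref{replace} to each entry of $ss^\top K$. Use Lemma~\ref{ranks}(ii) for the differences $\hat W_i-W_i=-D_iX_i^\top(\hat\beta_n-\beta_0)$. The result is
\[
\hat M=M+o_p\big(1/(h\sqrt N)\big),\qquad\hat R=R_n+o_p(N^{-1/2}).
\]
Since $h\sqrt N\to\infty$, $\hat M$ is invertible with probability tending to one, and $(\hat M^{-1}-M^{-1})R_n=o_p(N^{-1/2})$. Hence
\begin{equation}\label{linear}
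\hat\theta_n-\theta_0=\frac1N\sum_iK^*(u_i)(W_i-\theta_0)+o_p(N^{-1/2}).
\end{equation}

\noindent\emph{The limit.} The leading term in (\ref{linear}) has mean $b_n$. Taylor's formula at one and the moment conditions on $K^*$ give the stated expansion of $b_n$. For every $t$ and $q>q_0$,
\[
\big|E[(W-\theta_0)^2-U^2\mid Q=q]\big|\le(\theta_0^2+t^2)P[D=0\mid Q=q]+\omega(t),
\]
so $E[(W-\theta_0)^2\mid Q=q]\to\sigma^2$ as $q\uparrow1$. The variables $\eta_i=N^{-1/2}K^*(u_i)(W_i-\theta_0)$ therefore satisfy
\[
nE\eta_1^2\to\sigma^2\int K^{*2},\qquad n(E\eta_1)^2=hb_n^2\to0,
\]
and, for each $\epsilon>0$,
\[
nE[\eta_1^21\{|\eta_1|>\epsilon\}]\le\omega\big(\epsilon\sqrt N/\sup_{u\le0}|K^*(u)|\big)\int K^{*2}\to0.
\]
The Lindeberg--Feller theorem completes the proof.\qed

\subsection{Proof of Corollary \ref{cor}}

Let $K=L/(1-\epsilon u)$, with $\epsilon=0$ in case~1. Then $M(1,-\epsilon)^\top=\int sL=e_1$. It follows that $K^*=L$ whenever $M$ is nonsingular, and that
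\[
\det M=\int u^2K=\sum_{j\ge0}\epsilon^j\int u^{j+2}L .
\]
This settles case~1. The continuous function $u^2L$ is not zero, so by the Weierstrass theorem its moments do not all vanish. The series is thus nonzero for all small $\epsilon>0$, which settles case~2.\qed

\subsection{Proof of Theorem \ref{lb}}

The argument is the usual local perturbation, as in Stone (1980). Fix $\beta_0$ and $\gamma_0\ne0$, and let $(X,Z)$ be standard Gaussian. Take a smooth nonzero $\chi$ with $0\le\chi\le1/2$ and support in $(0,1)$. For $\tau\in[0,1]$ and $b\in(0,1/2]$, put
\[
g(q)=\tau b^{p-1}\chi\big((1-q)/b\big).
\]
Let $(\theta_0+U,F_0(V))$ be independent of $(X,Z)$, with density $\varphi(y)\{1+g(q)\sin y\}$ on $\mathbb R\times(0,1)$, where $\varphi$ is the standard normal density. Since $\int_{\mathbb R}y\sin y\,\varphi(y)\,dy=e^{-1/2}$ and $E[U]=0$,
\[
m(q)=e^{-1/2}\int_0^qg,\qquad\theta_0=c_0\tau b^p,\qquad c_0=e^{-1/2}\int_0^1\chi .
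\]
The first $p$ derivatives of $m$ are bounded uniformly in $(\tau,b)$, $E[W\mid Z]=m(Q)$ and $E[U^2]\le1$. These specifications form $\Psi_0$, and $\Psi_0\subset\bar\Psi$ for large $B$.

Relative to $\tau=0$, one observation has likelihood ratio
\[
1+D\,\frac{\sin W}{Q}\int_0^Qg .
\]
The second term has mean zero, vanishes unless $Q>1-b$, and is at most $b^p$ in absolute value. Take $b=(\lambda/n)^{1/(2p+1)}$. The likelihood ratio of the sample then has second moment at most $(1+b^{2p+1})^n\le e^\lambda$. By the Cauchy--Schwarz inequality, the events $A_\tau=\{|n^\rho\theta_n-c_0\lambda^\rho\tau|\le t\}$ satisfy
\[
(1-\pi_n(t))^2\le P_\tau[A_\tau]^2\le e^\lambda P_0[A_\tau].
\]

Given $t$, choose $\lambda$ with $c_0\lambda^\rho>2t$. Then $A_0$ and $A_1$ are disjoint, so $(1-\pi_n(t))^2\le e^\lambda\pi_n(t)$. This proves the first part of (\ref{lower}).

Next take $\lambda=1$, a positive integer $\nu$ and $t<c_0/(2\nu)$. The events $A_{j/\nu}$, $1\le j\le\nu$, are disjoint, so one has $P_0$-probability at most $1/\nu$. Thus $(1-\pi_n(t))^2\le e/\nu$. As $\nu$ is arbitrary, the second part follows.\qed

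\subsection{Proof of Theorem \ref{ub}}

Up to (\ref{linear}), Appendix~\ref{pf} uses the specification only through the bounds defining $\bar\Psi$ and the $\sqrt n$-consistency of the preliminary estimators. There is one exception: in (\ref{X}), $E[\|X_1\|^21_{H_1}]$ is now only known to be at most $B$. Hence (\ref{linear}) holds uniformly over $\Psi$ with remainder $O_p(N^{-1/2})$. Its leading term has variance at most $C/N$ by (\ref{var}), and mean at most $Ch^p$ in absolute value by Taylor's formula. Both $N^{-1/2}$ and $h^p$ are multiples of $n^{-\rho}$, so Chebyshev's inequality gives (\ref{upper}).\qed

\section*{References}
\begin{list}{}{\leftmargin=2em\itemindent=-2em\itemsep=0pt}
\item Andrews, D. W. K., and M. M. A. Schafgans (1998). Semiparametric estimation of the intercept of a sample selection model. \emph{Review of Economic Studies} 65, 497--517.
\item Arulampalam, W., V. Corradi and D. Gutknecht (2023). Intercept estimation in nonlinear selection models. \emph{Econometric Theory}, doi:10.1017/S0266466623000105.
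\item Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. \emph{Journal of Econometrics} 32, 189--218.
\item Cover, T. M. (1967). The number of linearly inducible orderings of points in $d$-space. \emph{SIAM Journal on Applied Mathematics} 15, 434--439.
\item Dai, R., H. Song, R. F. Barber and G. Raskutti (2021). Convergence guarantee for the sparse monotone single index model. arXiv:2105.07587.
\item D\"umbgen, L., S. A. van de Geer, M. C. Veraar and J. A. Wellner (2010). Nemirovski's inequalities revisited. \emph{American Mathematical Monthly} 117, 138--160.
\item Fan, J., and I. Gijbels (1996). \emph{Local Polynomial Modelling and Its Applications}. Chapman and Hall.
\item Goh, C. (2018). Rate-optimal estimation of the intercept in a semiparametric sample-selection model. arXiv:1710.01423, version of September 2018.
\item Heckman, J. J. (1990). Varieties of selection bias. \emph{American Economic Review} 80, 313--318.
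\item Pan, Z. (2023). On semiparametric estimation of the intercept of the sample selection model: a kernel approach. arXiv:2302.05089.
\item Schafgans, M. M. A., and V. Zinde-Walsh (2002). On intercept estimation in the sample selection model. \emph{Econometric Theory} 18, 40--50.
\item Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. \emph{Annals of Statistics} 8, 1348--1360.
\item Stute, W. (1982). The oscillation behavior of empirical processes. \emph{Annals of Probability} 10, 86--107.
\item van der Vaart, A. W., and J. A. Wellner (2007). Empirical processes indexed by estimated functions. \emph{IMS Lecture Notes--Monograph Series} 55, 234--252.
\end{list}

\end{document}
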